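\documentclass[numbers,onecolumn]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{frontmatter}

\title{Approximation Rates of Shallow Exponential Networks on Barron Spaces: A Short Proof by Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that a sum of $n$ complex exponentials with $\ell^1$-bounded coefficients approximates a function in the Barron space $\mathscr B^s(\Omega)$ at the rate $n^{-\frac12-\frac{s-m}{d}}$ in $H^m(\Omega)$, for every bounded domain $\Omega\subset\mathbb R^d$ and all $0\le m\le s$. We match the moments of the low frequencies by Carath\'eodory's theorem and sample the high frequencies at random. No cutoff function, lattice expansion or rearrangement of coefficients is needed.

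The argument also bounds the coefficients by the Barron norm itself, with constant one. In $L^2$ it gives an error constant that does not grow with the dimension.
\end{abstract}

\begin{keyword}
Shallow neural networks \sep Approximation rates \sep Barron spaces \sep Moment matching \sep Sobolev norms
\end{keyword}

\end{frontmatter}

\section{Introduction}

This work concerns networks with one hidden layer and activation function $\sigma(t)=e^{2\pi it}$. Write $\chi_\xi(x)=e^{2\pi i\xi\cdot x}$. The networks of width $n$ whose outer weights have $\ell^1$-norm at most $M$ form the set
\begin{align}
\Sigma_{n,M}=\Big\{\sum_{j=1}^n a_j\chi_{\theta_j}:\ \theta_j\in\mathbb R^d,\ a_j\in\mathbb C,\ \sum_{j=1}^n|a_j|\le M\Big\}.
\end{align}
We measure errors in the Sobolev space $H^m(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded domain.

The target functions are described by their spectra. For $g\in L^1(\mathbb R^d)$ and $s\ge0$, put
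\[
\check g(x)=\int_{\mathbb R^d}g(\xi)\chi_\xi(x)\,d\xi,\qquad [g]_s=\int_{\mathbb R^d}(1+|\xi|)^s|g(\xi)|\,d\xi .
\]
The Barron space $\mathscr B^s(\Omega)$ consists of the functions $f:\Omega\to\mathbb C$ for which
\begin{align}
\|f\|_{\mathscr B^s(\Omega)}=\inf\big\{[\hat f_e]_s:\ f_e\in L^1(\mathbb R^d),\ f_e|_\Omega=f\big\}
\end{align}
is finite. The rate $n^{-1/2}$ for such classes goes back to Maurey \cite{p}, Jones \cite{j} and Barron \cite{b}. In 2022, Siegel and Xu showed that additional smoothness improves the exponent.

\medskip
{\bf Theorem A} (\cite[Theorem 1]{sx}){\bf .}\, Take $\Omega=[0,1]^d$ and $0\le m\le s$. Each $f\in\mathscr B^s(\Omega)$ satisfies
\[
\inf_{f_n\in\Sigma_{n,M}}\|f-f_n\|_{H^m(\Omega)}\lesssim\|f\|_{\mathscr B^s(\Omega)}\,n^{-\frac12-\frac{s-m}{d}}
\]
with a coefficient bound $M\lesssim\|f\|_{\mathscr B^s(\Omega)}$.

\medskip
The main theorem of Lu and Huang extends this to general domains. They write the smoothness index as a product $ks$. Only the product matters, so we call it $s$.

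\medskip
{\bf Theorem B} (\cite[Theorem 1]{lh}){\bf .}\, The conclusion of Theorem A holds on every bounded domain $\Omega\subset\mathbb R^d$.

\medskip
Both proofs first turn the Fourier integral into a Fourier series. An extension of $f$ is multiplied by a cutoff with rapidly decaying transform, a weighted convolution is estimated, a shifted lattice is chosen by averaging, and Poisson summation is applied. The terms of the series are then sorted by a weighted size, and the remainder is bounded using orthogonality and an estimate for lattice sums. The same expansion underlies the uniform estimates of Ma, Siegel and Xu \cite{msx} and the recent work of Ma and Yang \cite{my}.

For $m=0$ on a cube, Cao, Guo, Huang and Liu \cite[Appendix C]{cghl} recently gave another proof, with a constant depending only on the smoothness. They sample a network, estimate the part of the sampling error orthogonal to a space of polynomials, and build a second network to approximate the polynomial part.

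These results suggest a question.

\medskip
{\bf Question 1.}\, Can Theorem B, for all $m$ and with the coefficient bound, be obtained by discretizing the Fourier integral directly, with no intermediate expansion of $f$ and no correction of the sampling error?

\medskip
It can, and the coefficient bound then loses no constant.

\medskip
{\bf Theorem 1.}\, Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $0\le m\le s$ be real numbers. For $f\in\mathscr B^s(\Omega)$, put $M=\|f\|_{\mathscr B^s(\Omega)}$. Then for every $n\ge1$,
\[
\inf_{f_n\in\Sigma_{n,M}}\|f-f_n\|_{H^m(\Omega)}\lesssim\|f\|_{\mathscr B^s(\Omega)}\,n^{-\frac12-\frac{s-m}{d}}.
\]

Here and below, implied constants depend only on $d$, $m$, $s$ and $\Omega$. The case $m=0$, $s=1$ reads as follows.

\medskip
{\bf Corollary 1.}\, If $\|f\|_{\mathscr B^1(\Omega)}\le1$, then the $L^2(\Omega)$-distance from $f$ to $\Sigma_{n,1}$ is $O(n^{-\frac12-\frac1d})$.

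\medskip
The idea is to cut the spectrum at a radius $R\approx n^{1/d}$. Inside this radius, $\chi_\xi(x)$ is exponentially close to a polynomial in $\xi$ of degree $O(R)$, and $O(R^d)$ nodes integrate all such polynomials exactly. Outside it, the relevant mass is $O(R^{m-s})$, and sampling gains a further factor $n^{-1/2}$.

The ingredients are classical. Quadrature by convexity is due to Tchakaloff \cite{t}, and Dao, De Sa and R\'e \cite{ddr} combined polynomially exact rules with Taylor's formula to approximate translation-invariant kernels. Treating low and high frequencies separately is standard in sparse trigonometric approximation; see \cite{dt}. Polynomial approximation is paired with sampling, in other ways, in \cite{sx2} and \cite{cghl}. Our contribution is the observation that one quadrature rule in the frequency variable replaces the whole lattice construction.

Fix an open ball $B=\{|x|<\rho\}$ containing $\overline\Omega$, and let $r=\lceil m\rceil$. We use only two properties of the Hilbert space $H^m(\Omega)$:
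\begin{align}
\|\chi_\xi\|_{H^m(\Omega)}\le K(1+|\xi|)^m,\qquad
\|w\|_{H^m(\Omega)}\le K\max_{|\alpha|\le r}\sup_{B}|\partial^\alpha w|\quad\big(w\in C^\infty(\mathbb R^d)\big),\label{norm}
\end{align}
where $K=K(d,m,\Omega)$. For integer $m$ both are immediate. For other $m$, with any of the usual definitions of $H^m(\Omega)$, both follow by restriction from the standard inequality $\|w\|_{H^m(B)}\lesssim\|w\|_{L^2(B)}^{1-m/r}\|w\|_{H^r(B)}^{m/r}$ \cite[Chapter 1]{lm}.

The proof of Theorem 1 rests on two lemmas, one for each part of the spectrum. We write $\sgn z=z/|z|$, with $\sgn0=0$.

\medskip
{\bf Lemma 1.}\, Let $\rho>0$, let $N\ge1$ be an integer, and put $R=N/(4\pi e\rho)$. Let $D\le N^d$ be the number of monomials of degree less than $N$ in $d$ variables. If $g\in L^1(\mathbb R^d)$ vanishes for $|\xi|>R$, then there is $u\in\Sigma_{2D+1,[g]_0}$ such that, for every multi-index $\alpha$,
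\[
\sup_{|x|\le\rho}|\partial^\alpha(\check g-u)(x)|\le2[g]_0\Big(\frac N{2\rho}\Big)^{|\alpha|}e^{-N/2}.
\]

\begin{proof}
We may assume $[g]_0=1$. Let $P(\xi)=(\xi^\beta)_{|\beta|<N}$. The vector $\int Pg\,d\xi=\int(\sgn g)P\,|g|\,d\xi$ is an average of points of the compact set $\{zP(\xi):|z|\le1,\ |\xi|\le R\}\subset\mathbb C^D=\mathbb R^{2D}$. It therefore lies in the convex hull of this set, which is closed. By Carath\'eodory's theorem \cite[\S17]{r}, it is a convex combination of $2D+1$ points of the set, so
\[
\int Pg\,d\xi=\sum_{j=1}^{2D+1}a_jP(\theta_j),\qquad \sum_j|a_j|\le1,\quad|\theta_j|\le R .
\]
Put $u=\sum_ja_j\chi_{\theta_j}$. The measure $\mu=g\,d\xi-\sum_ja_j\delta_{\theta_j}$ is supported in $\{|\xi|\le R\}$, has total variation at most $2$, and annihilates all polynomials of degree less than $N$. Expanding the exponential gives
\[
\partial^\alpha(\check g-u)(x)=\sum_{l\ge0}\int(2\pi i\xi)^\alpha\,\frac{(2\pi i\xi\cdot x)^l}{l!}\,d\mu(\xi).
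\]
The terms with $l+|\alpha|<N$ vanish, and for the others $1\le e^{l+|\alpha|-N}$. Since $2\pi eR\rho=N/2$, we get for $|x|\le\rho$
\[
|\partial^\alpha(\check g-u)(x)|\le2(2\pi eR)^{|\alpha|}e^{-N}\sum_{l\ge0}\frac{(2\pi eR\rho)^l}{l!}=2\Big(\frac N{2\rho}\Big)^{|\alpha|}e^{-N/2}.\qedhere
\]
\end{proof}

The second lemma is Maurey's sampling argument \cite{p}.

\medskip
{\bf Lemma 2.}\, If $[g]_m<\infty$ and $n\ge1$, then some $v\in\Sigma_{n,[g]_m}$ satisfies
\[
\|\check g-v\|_{H^m(\Omega)}\le K[g]_m\,n^{-1/2}.
\]

\begin{proof}
We may assume $[g]_m=1$. Draw $\xi$ with probability density $(1+|\xi|)^m|g(\xi)|$, and put $X=(1+|\xi|)^{-m}\sgn g(\xi)\,\chi_\xi$. Then $\mathbb EX=\check g$, and $\|X\|_{H^m(\Omega)}\le K$ by \eqref{norm}. The mean $v$ of $n$ independent copies of $X$ lies in $\Sigma_{n,1}$, and
\[
\mathbb E\|\check g-v\|_{H^m(\Omega)}^2=\frac1n\Big(\mathbb E\|X\|_{H^m(\Omega)}^2-\|\check g\|_{H^m(\Omega)}^2\Big)\le\frac{K^2}{n}.
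\]
Hence some realization of $v$ satisfies the bound.
\end{proof}

\section{The Proof of Theorem 1}

Take an extension $f_e$ of $f$ such that $g=\hat f_e$ has $A=[g]_s<\infty$. By Fourier inversion, $f=\check g$ on $\Omega$. For $n\le3$, estimate \eqref{main} below follows from Lemma 2 applied to $g$. For $n\ge4$, put
\[
N=\big\lfloor(n/4)^{1/d}\big\rfloor\ge\frac{n^{1/d}}8,\qquad R=\frac N{4\pi e\rho},\qquad g_0=g\,\mathbf 1_{\{|\xi|\le R\}},\qquad g_1=g-g_0 .
\]
Apply Lemma 1 to $g_0$ to get $u$, and apply Lemma 2 to $g_1$, with $N^d$ samples, to get $v$. The network $f_n=u+v$ has at most $3N^d+1\le n$ terms, and its coefficients have $\ell^1$-norm at most $[g_0]_0+[g_1]_m\le A$. Since $[g_1]_m\le R^{m-s}A$, the two lemmas and \eqref{norm} give
\[
\|f-f_n\|_{H^m(\Omega)}\lesssim AN^re^{-N/2}+AR^{m-s}N^{-d/2}\lesssim AN^{-\frac d2-(s-m)}.
\]
Thus
\begin{align}
f_n\in\Sigma_{n,A},\qquad\|f-f_n\|_{H^m(\Omega)}\lesssim A\,n^{-\frac12-\frac{s-m}{d}}.\label{main}
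\end{align}

If $M=0$, then $f=0$ and there is nothing to prove. Otherwise we may take $A\le2M$, and \eqref{main} is already Theorem B. To reach the coefficient bound $M$ itself, put $t=M/A\le1$. Then $tf_n\in\Sigma_{n,M}$ and
\begin{align}
\|f-tf_n\|_{H^m(\Omega)}\le(1-t)\|f\|_{H^m(\Omega)}+t\|f-f_n\|_{H^m(\Omega)}.\label{scale}
\end{align}
Choosing extensions with $A\to M$ proves Theorem 1.\qed

\medskip
{\bf Remark 1.}\, In \cite{sx}, the passage to a lattice multiplies the coefficient bound by a factor exponential in $d$. No such factor occurs here, because both lemmas only take convex combinations.

\section{Dependence on the Dimension}

This section is not needed for Theorem 1. It shows that the same two lemmas give a dimension-free constant in $L^2$, as in \cite{cghl}, once the crude bound $D\le N^d$ is replaced by $D=\binom{N+d-1}{d}$.

\medskip
{\bf Theorem 2.}\, For each $s\ge0$ there is a constant $C_s$, depending on $s$ alone, with the following property. For every bounded domain $\Omega\subset\mathbb R^d$, every $f\in\mathscr B^s(\Omega)$ with norm $M$, and every $n\ge1$,
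\[
\inf_{f_n\in\Sigma_{n,M}}\|f-f_n\|_{L^2(\Omega)}\le C_s|\Omega|^{\frac12}\Big(1+\frac{\diam\Omega}{d}\Big)^sM\,n^{-\frac12-\frac sd}.
\]

\begin{proof}
Translation preserves the Barron norm and the set $\Sigma_{n,M}$, so we may assume $\Omega\subset\{|x|\le\rho\}$ with $\rho=\diam\Omega$. For $m=0$, Lemma 2 holds with $K=|\Omega|^{1/2}$. Let $g$ and $A$ be as in Section 2, and put $q=n^{1/d}$. Choose $q_0=q_0(s)\ge33$ such that $e^{-y/132}\le y^{-\frac12-s}$ for all $y\ge q_0$.

If $q<q_0$, Lemma 2 gives an element of $\Sigma_{n,A}$ with error at most $KAn^{-\frac12}\le q_0^sKAn^{-\frac12-\frac sd}$.

If $q\ge q_0$, take $N=d\lfloor q/33\rfloor\ge dq/66$. Then
\[
D\le\Big(\frac{e(N+d)}d\Big)^d\le\Big(\frac{2eq}{33}\Big)^d\le\frac n6,\qquad
e^{-N/2}\le q^{-d(\frac12+s)}\le n^{-\frac12-\frac sd}.
\]
Split $g$ at $R=N/(4\pi e\rho)$ as before. Lemma 1 uses $2D+1\le3D\le n/2$ terms, which leaves $\lceil n/2\rceil$ samples for Lemma 2. The resulting $f_n\in\Sigma_{n,A}$ satisfies
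\[
\|f-f_n\|_{L^2(\Omega)}\le KA\big(2e^{-N/2}+\sqrt2\,R^{-s}n^{-\frac12}\big)
\le KA\Big(2+\sqrt2\Big(\frac{264\pi e\rho}{d}\Big)^s\Big)n^{-\frac12-\frac sd}.
\]
In both cases we finish by letting $A\to M$ in \eqref{scale}.
\end{proof}

\section{Conclusion}

The rate $n^{-\frac12-\frac{s-m}{d}}$ for exponential networks on Barron spaces follows from Carath\'eodory's theorem, the exponential series and the variance of a sample mean. Moment matching removes the frequencies up to a constant multiple of $n^{1/d}$ with negligible error, which accounts for the factor $n^{-\frac{s-m}{d}}$. Sampling the rest accounts for the factor $n^{-\frac12}$. The proof covers every bounded domain and the full range $0\le m\le s$, and it keeps the $\ell^1$-norm of the coefficients within the Barron norm.

\end{document}
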